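\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Vol}{\mathrm{Vol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\sym}{sym}

\title{Determinant maximization subject to a partition matroid constraint\\ in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

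\begin{abstract}
We study the problem of finding a basis $S$ of a partition matroid of rank $m\ge d$ that maximizes $\det(\sum_{e\in S}v_ev_e^T)$, for input vectors $v_e\in\R^d$. We give a randomized $e^{O(d)}$-approximation algorithm that uses $\tO(N+md^{\omega-1})$ arithmetic operations, where $N$ is the size of the input in sparse form. Up to logarithmic factors, this is the cost of reading the input and evaluating the objective once, and it does not depend on the magnitudes or the conditioning of the vectors. The approximation factor is $3.57^d$ for simple partition matroids and $16^d$ in general. Sun and Vondr\'ak obtained $e^{9d}$ and about $e^{14d}$, respectively, in unspecified polynomial time. For $m\le d$, we approximate the squared volume within $3.57^m$ using $\tO(N+d^\omega)$ operations.

The algorithm needs neither a general convex solver nor approximate counting. It solves a saddle-point relaxation with logarithmically many random linear systems, and rounds the result by one pass of randomized Gaussian elimination over the quaternions.
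\end{abstract}

\tableofcontents

\section{Introduction}

In determinant maximization, we receive $n$ vectors $v_e\in\R^d$ and look for a feasible set $S$ of $m$ indices with the largest value of $\det(\sum_{e\in S}v_ev_e^T)$. When $m\le d$, the objective is the squared $m$-dimensional volume of the selected vectors. Under a partition matroid constraint, the vectors come in groups and a prescribed number must be taken from each group. This models the selection of a small, diverse summary of a large dataset with a quota for each type of item. In that application $n$ is huge, so it matters how much work is spent per input vector.

For a cardinality constraint and $m\le d$, Nikolov \cite{Nik15} approximated the squared volume within $e^{m+o(m)}$. A factor exponential in $d$ is necessary for $m=d$ unless $\mathrm P=\mathrm{NP}$ \cite{DEFM15}. For partition matroids, Nikolov and Singh \cite{NS16} introduced a saddle-point relaxation which estimates the optimal value within $e^m$. Finding a solution of comparable value took much longer. The first algorithms had factors depending on $n$ \cite{ESV17} or superexponential in $d$ \cite{MNST20,BLPST22}.

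Sun and Vondr\'ak \cite{SV26} closed this gap by rounding the relaxation with $1/2$-stable random variables. For simple partition matroids (one vector per group), their factor is $e^{6d}$ when $m=d$ and $e^{9d}$ when $m>d$. It is about $e^{14d}$ for general partition matroids, and $e^{6m}$ for the squared volume when $m\le d$. Bansal and Xu \cite{BX26} independently obtained $e^{O(m)}$ for $m\le d$.

Subsequent work has improved the generality and the factor. For arbitrary matroids, Bansal, Li, Singh and Xu \cite{BLSX26} gave a deterministic $e^{14d+\epsilon}$-approximation, and Laddha \cite{Lad26} gave a randomized $e^{2d+\epsilon}$-approximation (see also \cite[Remark 1.4]{BLSX26}). The latter uses the approximate counting algorithm of Chen and Liu \cite{CL26}. That algorithm also handles mixed discriminants, so together with \cite{NS16} it gives the factor $(1+\epsilon)e^d$ for partition matroids with $m=d$.

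All of these $e^{O(d)}$-approximations for partition matroids are far from linear time. Each begins by solving a max--min convex program with general-purpose methods, in time polynomial in $n$ and in the bit length of the vectors. The counting algorithm behind the best factors has an operation bound of order at least $n^{13}$ per call (see \cite[Theorem 2.8]{Lad26}). To our knowledge, no $e^{O(d)}$-approximation with a running time close to that of basic linear algebra was known, even for simple partition matroids with $m=d$.

\subsection{Our results}

We improve both the running time and the approximation factor in the main theorems of \cite{SV26}. Let $N$ be $n$ plus the number of nonzero coordinates of the input. Let $\omega\in(2,3]$ be any constant such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations, and let $\gamma\simeq0.5772$ be Euler's constant. The notation $\tO$ hides factors polynomial in $\log(2nd)$ and $1/\epsilon$.

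\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes $\epsilon\in(0,1)$, vectors $v_e\in\R^d$ and a partition matroid of rank $m\ge d$, performs $\tO(N+md^{\omega-1})$ arithmetic operations, and with high probability returns a basis $S$ with
\[
\det\Big(\sum_{e\in S}v_ev_e^T\Big)\ge(\rho+\epsilon)^{-d}\,\OPT .
\]
Here $\rho=2e^\gamma<3.563$ if the partition matroid is simple, and $\rho=\frac{\pi^2}{3}e^{1+\gamma}<15.93$ in general.
\end{theorem}

\begin{theorem}\label{thm:main2}
For any partition matroid of rank $m\le d$, a basis $S$ with
\[
\Vol_m^2[v_e:e\in S]\ge(2e^\gamma+\epsilon)^{-m}\,\OPT
\]
can be found with high probability in $\tO(N+d^\omega)$ arithmetic operations. Here $\OPT$ is the largest squared volume of a basis.
\end{theorem}

Thus the constants $6$, $9$ and $14$ in the exponents of \cite{SV26} become $1.28$, $1.28$ and $2.77$. The term $md^{\omega-1}$ is the cost of evaluating one solution by block multiplication. For $m=d$, an algorithm with any finite approximation factor must find $d$ linearly independent input vectors. Our bound $\tO(N+d^\omega)$ matches the best one known for that task alone \cite{CKL13}, up to logarithmic factors.

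The advance over the later work \cite{BLSX26,Lad26,CL26} is in the running time. We do not reach the factor $e^d$ that approximate counting provides, and for general capacities with $m>d$ our factor also exceeds $e^{2d}$. Our bounds count operations on real numbers, and we do not analyze bit complexity.

\subsection{Our techniques}

We work with the regularized objective $\det(I+\sum v_ev_e^T)$ and a version of the saddle-point relaxation in which the inner minimization is unconstrained. The outer maximization needs only $O(\log n)$ multiplicative updates. The inner minimization can be arbitrarily ill-conditioned, and we solve it without iterating. We build a Gaussian matrix whose dimensions exceed $d\times m$ by a logarithmic factor, solve one linear system, and read a near-minimizer off the block norms of the solution.

To round, we represent each part by a Gaussian combination of its vectors. We then replace these combinations by input vectors one at a time, sampling each replacement in proportion to the resulting determinant. An exact identity shows that the whole pass loses nothing in logarithmic expectation. This allows Gaussian coefficients in place of the heavy-tailed ones of \cite{SV26}, and it accounts for the better factor.

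General capacities are handled with scaled copies of the vectors, an idea from \cite{SV26}. Their reduction multiplies the size of each part by its capacity. We use a random assignment problem to make do with polylogarithmically many copies.

\section{Preliminaries}

\paragraph{The problem.}
The ground set is partitioned into parts $J_i$ with capacities $1\le b_i\le|J_i|$, and $m=\sum_ib_i$. A basis contains exactly $b_i$ elements of each $J_i$. Set
\[
s=\min(m,d),\qquad \Phi(S)=\sym_s\Big(\sum_{e\in S}v_ev_e^T\Big),\qquad \cT=N+(m+d)d^{\omega-1},
\]
where $\sym_s$ is the $s$-th elementary symmetric function of the eigenvalues. Equivalently, $\Phi(S)$ is the sum of the squared $s\times s$ minors of the matrix $[v_e:e\in S]$. This is the objective in both theorems, and it can be evaluated in $O(\cT)$ operations. We assume that its maximum $\OPT$ over bases is positive.

\paragraph{The model.}
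Field operations, comparisons, square roots, and samples of uniform or Gaussian variables have unit cost. We also use $\exp$ and the natural logarithm $\log$, but only on numbers that do not depend on the input vectors. We fix $\eta\le1/100$, a small constant multiple of $\epsilon$. High probability means at least $1-(2nd)^{-C}$ for any desired constant $C$.

\paragraph{The regularized objective.}
A partition matroid is \emph{simple} if every $b_i$ is $1$. In that case we denote the vectors by $v_{ij}$ for $i\in[m]$ and $j\in J_i$, and define
\[
F(u_1,\dots,u_m)=\det\Big(I+\sum_{i=1}^mu_iu_i^T\Big),\qquad F^*=\max_{j_1,\dots,j_m}F(v_{1j_1},\dots,v_{mj_m}).
\]
Let $\kappa=\gamma+\log2-1\simeq0.2704$, so that $e^{1+\kappa}=2e^\gamma$. Most of the paper is devoted to the following statement. Section~\ref{sec:reductions} derives the main theorems from it.

\begin{theorem}\label{thm:reg}
For a simple partition matroid, $\tO(\cT)$ operations suffice to find indices $j_i\in J_i$ such that, with probability at least $\eta/4$,
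\[
F(v_{1j_1},\dots,v_{mj_m})\ge e^{-(1+\kappa+42\eta)s}F^*.
\]
\end{theorem}

In its proof we assume that all vectors are nonzero. Discarding zero vectors, along with any parts that become empty, preserves $F^*$ and does not increase $s$.

\paragraph{Determinants.}
Let $P$ be $I$ or $0$, and suppose that $X=P+\sum_{i=1}^mu_iu_i^T$ is invertible. The \emph{leverage scores} $\mu_i=u_i^TX^{-1}u_i$ lie in $[0,1]$ and sum to at most $s$. By Cauchy--Binet, $\det(P+\sum_ia_iu_iu_i^T)$ is a polynomial in $a$ with nonnegative coefficients, so its logarithm is convex in $(\log a_i)_i$. The tangent at $a=\one$ gives
\begin{equation}\label{eq:tangent}
\log\det\Big(P+\sum_ia_iu_iu_i^T\Big)\ge\log\det X+\sum_i\mu_i\log a_i\qquad\text{for all }a>0.
\end{equation}
Next, if $u_i$ are independent random complex vectors with $\E[u_iu_i^*]=A_i$, then
\begin{equation}\label{eq:mss}
\E\det\Big(I+\sum_iu_iu_i^*\Big)=\prod_i(1+\partial_{z_i})\det\Big(I+\sum_iz_iA_i\Big)\Big|_{z=0}.
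\end{equation}
The right-hand side is the sum of the coefficients of all squarefree monomials. For finitely supported vectors, this is \cite[Theorem 4.1]{MSS15} up to signs. The general case follows because the determinant is affine in each $u_iu_i^*$.

\paragraph{Gamma variables.}
Define $h(t)=t-1-\log t\ge0$. Let $\Gamma_a$ denote a sum of $a$ independent exponential variables of mean $1$. The Chernoff bound gives $\Pp[\Gamma_a\le at]\le e^{-ah(t)}$ for $t\le1$, and $\Pp[\Gamma_a\ge at]\le e^{-ah(t)}$ for $t\ge1$. For $a\ge 2$ we have $\E\log\Gamma_a=\sum_{l=1}^{a-1}\frac1l-\gamma\ge\log(a-1)$. In particular, $\E\log(\Gamma_2/2)=-\kappa$. A \emph{standard} complex or quaternionic Gaussian $\xi$ has i.i.d.\ centered Gaussian real components and $\E|\xi|^2=1$.

\medskip
We also use two known results.

\begin{proposition}[\cite{DMMW12,NN13}]\label{prop:lev}
Let $u_1,\dots,u_n$ span $\R^d$ and have sparse size $N$. All their leverage scores can be approximated within a factor $e^{\pm\eta}$, with high probability, in $\tO(N+d^\omega)$ operations.
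\end{proposition}

\begin{proposition}[{\cite[Theorem 8]{CW01}}]\label{prop:cw}
A nonzero real polynomial $Q$ of degree at most $q$ in independent real Gaussian variables satisfies $\Pp[|Q|\le\alpha\,\E|Q|]=O(q\alpha^{1/q})$ for all $\alpha>0$.
\end{proposition}

\section{High-level overview}

Until Section~\ref{sec:reductions}, the partition matroid is simple. A \emph{fractional solution} $x$ consists of a probability vector $(x_{ij})_{j\in J_i}$ for each part. We write $A_i=\sum_jx_{ij}v_{ij}v_{ij}^T$.

\subsection{Prior techniques}

\paragraph{The saddle-point relaxation.}
For $m=d$, the relaxation of \cite{NS16} is $\max_x\inf_t\det(\sum_it_iA_i)$, where $t>0$ and $\prod_it_i=1$. Gurvits' inequality \cite{Gur08} shows that sampling independently from an optimal $x$ has expected value at least $e^{-d}\OPT$. However, this expectation may come from exponentially rare outcomes.

\paragraph{Random linear combinations.}
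The algorithms of \cite{ESV17,SV26} form columns $w_i=\sum_jy_{ij}v_{ij}$ with $\sum_j|y_{ij}|=1$ and replace them greedily by input vectors. The $\ell_1$ normalization guarantees that no single replacement hurts. Gaussian combinations with covariances $A_i$ give a better determinant, as Barvinok \cite{Bar99} showed in his work on mixed discriminants. But their coefficients can have $\ell_1$ norm about $\sqrt{|J_i|}$, which is too large for the greedy argument.

\paragraph{Multiplicative updates.}
Without the multipliers $t_i$, and with a single part, the relaxation is the D-optimal design problem. Repeatedly replacing the weights by the leverage scores \cite{STT78} solves it to constant accuracy per dimension in $O(\log n)$ rounds \cite{CCLY19}. Our outer loop adapts this method.

\subsection{Intuition behind the new approach}

\paragraph{A penalized relaxation.}
We replace the constraints on $t$ by a penalty:
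\[
M(t)=I+\sum_{i=1}^mt_iA_i,\qquad L(x,t)=\log\det M(t)+\sum_{i=1}^mh(t_i),\qquad L(x)=\inf_{t>0}L(x,t).
\]
The function $L(x)$ is concave, being an infimum of concave functions. It serves for all $m$ and $d$. Let $D(x)=\E F(v_{1j_1},\dots,v_{mj_m})$, where the $j_i$ are drawn independently from $x$. The next lemma is a variant of the capacity inequalities of \cite{Gur08,AG17,AGSS17}, and is proved in Appendix~\ref{app:cap}.

\begin{lemma}\label{lem:cap}
Every fractional solution satisfies $\log D(x)\ge L(x)$.
\end{lemma}

\paragraph{Finding $t$ by one linear solve.}
The penalty $h$ is the large deviation rate for the squared norm of a complex Gaussian vector. Let $W$ be a $kd\times km$ Gaussian matrix with $k$ columns of covariance $\frac1kI_k\otimes A_i$ for each part $i$. Sample a Gaussian vector $c$ with covariance $(I+W^*W)^{-1}$, and let $\theta_i$ be the mean square of its $k$ coordinates in part $i$. Integrating out $W$ shows that the probability of $\theta\approx t$ is at most roughly $e^{-k(L(x,t)-L(x))}$. Only $e^{O(s\log(nd))}$ approximate values of $\theta$ are likely to occur at all. Hence a logarithmic $k$ already forces $\theta$ to be a near-minimizer.

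Limits as $k\to\infty$ are familiar in this setting. Expressions like $L(x)$ describe log-determinants of large random matrices \cite{HLN07}, and Mai and Speicher \cite{MS24} related such limits to Gurvits' capacity. What we need is a bound for small $k$ that is uniform over the matrices $A_i$, and we prove it directly.

\paragraph{Rounding Gaussian columns.}
A single replacement of a Gaussian column can lower the determinant, because the earlier choices were adapted to that column. We therefore analyze all replacements together. With the right sampling probabilities, the ratio of the initial value to the final value has expectation exactly $1$. This is an instance of sequential importance sampling \cite{RR55}, in which the remaining Gaussian columns stand in for the choices not yet made.

In total, the relaxation costs a factor $e^s$ and passing to Gaussian columns costs $e^{\kappa s}$. All other steps cost $e^{O(\eta s)}$.

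\section{Algorithm and analysis for the relaxation}

Let $H=4nd/\eta$ and $\delta=H^{-2}$. Algorithm~\ref{alg:outer} calls a procedure \textsc{Scale}, which we describe in Section~\ref{sec:scale}. It has the following guarantee.

\begin{lemma}\label{lem:scale}
\textsc{Scale}$(x)$ uses $\tO(\cT)$ operations. With probability at least $1-5\delta$, it returns $t>0$ such that $L(x,t)\le L(x)+37\eta s$.
\end{lemma}

\begin{algorithm}[H]
\caption{Solving the relaxation}\label{alg:outer}
\begin{algorithmic}[1]
\State $x^{(1)}_{ij}\gets1/|J_i|$ and $T\gets\lceil\eta^{-1}\log(2n)\rceil$
\For{$l=1,\dots,T$}
\State $x\gets x^{(l)}$ and $t\gets\textsc{Scale}(x)$
\State Compute $p_{ij}$ within a factor $e^{\pm\eta}$ of $t_ix_{ij}v_{ij}^TM(t)^{-1}v_{ij}$, for all $i,j$
\State $x^{(l+1)}_{ij}\gets p_{ij}/\sum_{j'\in J_i}p_{ij'}$
\EndFor
\State \Return $\bar x=\frac1T\sum_{l=1}^Tx^{(l)}$
\end{algorithmic}
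\end{algorithm}

\subsection{Analysis of the multiplicative updates}

\begin{theorem}\label{thm:solve}
Algorithm~\ref{alg:outer} uses $\tO(\cT)$ operations, and with probability at least $1/2$,
\[
L(\bar x)\ge\log F^*-(1+40\eta)s.
\]
\end{theorem}

\begin{proof}
Step 4 asks for leverage scores in the family consisting of the vectors $\sqrt{t_ix_{ij}}\,v_{ij}$ and the standard basis. Proposition~\ref{prop:lev} provides them with failure probability at most $\delta$. The operation count follows. Since $6\delta T\le1/2$, it suffices to prove the inequality when all subroutine calls succeed.

Let $u_i=v_{ij_i^*}$ attain $F^*$, and let $\mu_i$ be the leverage scores of this solution with $P=I$. Consider one round. Write $M=M(t)$, $\ell_{ij}=t_iv_{ij}^TM^{-1}v_{ij}>0$ and $\bar\ell_i=\sum_jx_{ij}\ell_{ij}$. Set
\[
a_i=t_i\bar\ell_i/\ell_{ij_i^*},\qquad Y=I+\sum_ia_iu_iu_i^T .
\]
Then $\tr(M^{-1}Y)=\tr M^{-1}+\sum_i\bar\ell_i=\tr(M^{-1}M)=d$. The AM--GM inequality gives $\det Y\le\det M$. By \eqref{eq:tangent}, $\log\det M\ge\log F^*+\sum_i\mu_i\log a_i$, and therefore
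\[
\sum_i\mu_i\log\frac{\ell_{ij_i^*}}{\bar\ell_i}\ge\log F^*-\log\det M+\sum_i\mu_i\log t_i\ge\log F^*-s-L(x,t).
\]
The last step uses $h(t)+\mu\log t+\mu=(1-\mu)h(t)+\mu t\ge0$ for $\mu\in[0,1]$.

Consider the potential $\Psi(x)=\sum_i\mu_i\log x_{ij_i^*}$. The update multiplies $x_{ij}$ by at least $e^{-2\eta}\ell_{ij}/\bar\ell_i$. Together with Lemma~\ref{lem:scale}, this gives
\[
\Psi(x^{(l+1)})-\Psi(x^{(l)})\ge\log F^*-(1+39\eta)s-L(x^{(l)}).
\]
The potential is at least $-s\log n$ initially and is never positive. So the average of the left-hand side over the $T$ rounds is at most $\eta s$. The theorem follows from the concavity of $L$.
\end{proof}

\subsection{The scaling procedure}\label{sec:scale}

Let $k=\lceil C\eta^{-3}\log H\rceil$, where $C$ is a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{\textsc{Scale}$(x)$}
\begin{algorithmic}[1]
\State Build $W\in\C^{kd\times km}$ with $k$ columns for each part. A column of part $i$ is a concatenation of $k$ vectors $k^{-1/2}\sum_j\sqrt{x_{ij}}\,\xi_jv_{ij}$, each using fresh standard complex Gaussians $\xi_j$.
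\State Draw standard complex Gaussian vectors $g\in\C^{km}$ and $y\in\C^{kd}$
\State $c\gets g+W^*(I+WW^*)^{-1}(y-Wg)$
\State $\theta_i\gets\|c_i\|^2/k$, where $c_i\in\C^k$ is the block of $c$ for part $i$
\State $t_i\gets\theta_i$ if $\theta_i\le1-\eta$, and $t_i\gets1$ otherwise
\State \Return $t$ if $m\ge d$, and $e^{-2\eta}t$ if $m<d$
\end{algorithmic}
\end{algorithm}

The columns of $W$ are independent, and those of part $i$ have covariance $\frac1kI_k\otimes A_i$. Let
\[
\Delta=\det(I+WW^*)=\det(I+W^*W).
\]
We first show that $\Delta$ is unlikely to be much larger than $e^{kL(x)}$.

\begin{lemma}\label{lem:moment}
$\E\Delta\le(ek)^se^{kL(x)}$.
\end{lemma}

\begin{proof}
Write $\det M(t)^k=\sum_\alpha q_\alpha t^\alpha$. Here $q_\alpha\ge0$, and the degree is at most $kd$. Apply \eqref{eq:mss} with a variable $z_{il}$ for each column of $W$. The polynomial on its right-hand side is $\det M(t)^k$ evaluated at $t_i=\frac1k\sum_lz_{il}$. Collecting squarefree monomials gives
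\[
\E\Delta=\sum_{\alpha\in\{0,\dots,k\}^m}q_\alpha\prod_i\phi(\alpha_i),\qquad \phi(a)=\prod_{l=0}^{a-1}\Big(1-\frac lk\Big).
\]
Every contributing $\alpha$ has $\sum_i\alpha_i\le ks$. It therefore suffices to prove
\begin{equation}\label{eq:phi}
\phi(a)\le(ek)^{a/k}\,t^ae^{kh(t)}\qquad\text{for all }t>0\text{ and }0\le a\le k.
\end{equation}
Minimizing over $t$, we find
\[
a\log t+kh(t)\ge-a-(k-a)\log(1-a/k)=\int_0^a\log(1-z/k)\,dz,
\]
with $0\log0=0$. The difference between $\log\phi(a)$ and this integral is $\sum_{l=0}^{a-1}\int_0^1\log\frac{k-l}{k-l-z}\,dz$. The summands increase with $l$, and for $a=k$ they add up to $\log(k!\,e^k/k^k)\le\log(ek)$. Hence the difference is at most $\frac ak\log(ek)$, which proves \eqref{eq:phi}.
\end{proof}

The next identity connects the distribution of $c$ with the relaxation. For any $g\in\C^{km}$, write $\theta(g)=(\|g_i\|^2/k)_{i\in[m]}$.

\begin{lemma}\label{lem:density}
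For every measurable $Z\subseteq\C^{km}$ and a standard complex Gaussian vector $g$,
\[
\E\big[\one_{c\in Z}/\Delta\big]=\E\big[\one_{g\in Z}\,\det M(\theta(g))^{-k}\big].
\]
\end{lemma}

\begin{proof}
Step 3 can be rewritten as $c=(I+W^*W)^{-1}(g+W^*y)$. Given $W$, this is a complex Gaussian vector with covariance $(I+W^*W)^{-1}$. Its density at $z$ is $\Delta\,\pi^{-km}e^{-\|z\|^2-\|Wz\|^2}$. The left-hand side therefore equals
\[
\int_Z\pi^{-km}e^{-\|z\|^2}\,\E\big[e^{-\|Wz\|^2}\big]\,dz.
\]
For fixed $z$, the vector $Wz$ is complex Gaussian with covariance $\Sigma=I_k\otimes\sum_i\theta_i(z)A_i$. Hence $\E e^{-\|Wz\|^2}=\det(I+\Sigma)^{-1}=\det M(\theta(z))^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Building $W$ takes $O(k^2(N+md))$ operations. Forming and inverting $I+WW^*$ takes $O(\lceil m/d\rceil(kd)^\omega)$. This proves the operation bound.

Let $t$ be the vector from Step 5, which is positive almost surely. Define the \emph{label} of $c$ to be the integer vector $r$ with $r_i=\lfloor\eta^{-3}\log(1/t_i)\rfloor$. Note that $r_i>0$ exactly when $\theta_i\le1-\eta$.

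\paragraph{Few labels are likely.}
Each of the following events has probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] \emph{For all $i$, $\|g_i\|^2\ge(1-\eta/2)k$.} The failure probability is at most $me^{-k\eta^2/8}$ by the Chernoff bound.

\item[(b)] \emph{$\|c-g\|^2\le2ks$.} Given $W$, the vector $c-g$ is complex Gaussian with covariance $W^*(I+WW^*)^{-1}W$. This matrix has rank at most $ks$ and eigenvalues in $[0,1]$. So $\|c-g\|^2$ is stochastically dominated by $\Gamma_{ks}$, and the Chernoff bound applies.

\item[(c)] \emph{Each $\log\theta_i$ lies in a certain deterministic interval of length $(kH)^{O(1)}$.} By Cramer's rule, $\theta_i=\|\Delta c_i\|^2/(k\Delta^2)$ is a ratio of nonnegative polynomials of degree at most $q=O(kd)$ in the underlying real Gaussians. Neither vanishes identically, since $c$ has a density. Let $Q$ be one of them. By Proposition~\ref{prop:cw} and Markov's inequality, $|\log Q-\log\E Q|=O(q\log(qm/\delta))$ with probability at least $1-\delta/(2m)$.

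\item[(d)] \emph{$\Delta\le e^{k(L(x)+\eta s)}$.} This follows from Lemma~\ref{lem:moment} and Markov's inequality, since $(ek)^s/\delta\le e^{\eta ks}$ for large $C$.
\end{enumerate}
The location of the intervals in (c) depends on the vectors, but their length does not. This is why conditioning plays no role in the running time.

Suppose that (a) and (b) hold. If $r_i>0$, then
\[
\|c_i-g_i\|\ge\sqrt k\,\big(\sqrt{1-\eta/2}-\sqrt{1-\eta}\big)\ge\eta\sqrt k/4.
\]
Hence $r$ has at most $32s/\eta^2$ nonzero coordinates. Under (c), each of them has $(kH)^{O(1)}$ possible values. Thus (a)--(c) place $r$ in a deterministic set $\cK$ with
\[
\log|\cK|=O\big(s\eta^{-2}\log(kH)\big)=O\big(s\eta^{-2}(\log C+\log H)\big).
\]
For large $C$, this is at most $\eta ks$.

\paragraph{Each bad label is very unlikely.}
For a label $r$, define
\[
\tau_i=e^{-\eta^3r_i},\qquad L_r=\log\det M(e^{-2\eta}\tau)+\sum_ih(\tau_i).
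\]
Let $Z_r\subseteq\C^{km}$ be the set of vectors with label $r$. On $Z_r$ we have $\theta_i\ge e^{-2\eta}\tau_i$ for all $i$, and $\theta_i\le\tau_i$ whenever $r_i>0$. For a standard Gaussian vector $g$, the variables $k\theta_i(g)$ are independent copies of $\Gamma_k$. Since $h(1)=0$, Lemma~\ref{lem:density} and the Chernoff bound give
\[
\E\big[\one_{c\in Z_r}/\Delta\big]\le\det M(e^{-2\eta}\tau)^{-k}\prod_ie^{-kh(\tau_i)}=e^{-kL_r}.
\]
Consequently,
\[
\Pp[c\in Z_r\text{ and (d) holds}]\le e^{k(L(x)+\eta s-L_r)}.
\]
The sum of these probabilities over all $r\in\cK$ with $L_r>L(x)+3\eta s$ is at most $e^{-\eta ks}\le\delta$. So with probability at least $1-5\delta$, the events (a)--(d) hold and the label of $c$ satisfies $L_r\le L(x)+3\eta s$.

\paragraph{From the label to the output.}
We have $e^{-\eta^3}\tau_i\le t_i\le\tau_i$, with $t_i=\tau_i=1$ when $r_i=0$. Also, $h(e^{-a}z)\le h(z)+a$ for all $a\ge0$ and $z>0$. Hence $\sum_ih(t_i)\le\sum_ih(\tau_i)+32\eta s$.

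If $m\ge d$, then $M(t)\preceq e^{2\eta}M(e^{-2\eta}\tau)$, which costs another $2\eta d$. If $m<d$, then $M(e^{-2\eta}t)\preceq M(e^{-2\eta}\tau)$, and shrinking $t$ raises the penalty by at most $2\eta m$. In both cases the output has value at most $L_r+34\eta s\le L(x)+37\eta s$.
\end{proof}

\section{Algorithm and analysis for the rounding}

We use quaternions because their Gaussian distribution is more concentrated than the real or complex one, as observed in \cite{Bar99}. Replacing each quaternion by its usual $2\times2$ complex matrix turns a square quaternionic matrix $K$ into a complex matrix. The determinant of that matrix is the \emph{Study determinant} $\Sdet K\ge0$. It is multiplicative, it satisfies $\Sdet K^*=\Sdet K$ and $\Sdet(I+PQ)=\Sdet(I+QP)$, and it equals $|K|^2$ when $K$ is a scalar. Hence, for an invertible $K$, a column $u$ and a row $g$,
\begin{equation}\label{eq:rankone}
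\Sdet(K+ug)=\Sdet K\cdot|1+gK^{-1}u|^2.
\end{equation}
For real $K$ we have $\Sdet K=(\det K)^2$. We can therefore extend $F$ to quaternionic vectors by
\[
F(u_1,\dots,u_m)=\Sdet\Big(I+\sum_iu_iu_i^*\Big)^{1/2}.
\]
With $X=I+\sum_{l\ne i}u_lu_l^*$, equation \eqref{eq:rankone} gives
\begin{equation}\label{eq:affine}
F(u_1,\dots,u_m)=(\Sdet X)^{1/2}\,(1+u_i^*X^{-1}u_i).
\end{equation}

Evaluating this quadratic form for every input vector is too slow when $s$ is large. We therefore guide the rounding by a function $f$, chosen as follows.
\begin{itemize}
\item If $\eta s<1+\log d$, let $f=F$.
\item Otherwise, draw a $d\times d$ matrix $G$ and rows $g_1,\dots,g_m$ of length $d$, all with independent standard quaternionic Gaussian entries. Let $f(u_1,\dots,u_m)=\Sdet(G+\sum_iu_ig_i)$. We call this the \emph{sketched} case.
\end{itemize}
Let $\nu_i$ be the distribution that gives probability $x_{ij}/2$ to each of $v_{ij}$ and $-v_{ij}$. We treat these $2|J_i|$ outcomes as distinct.

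\begin{algorithm}[H]
\caption{Rounding a fractional solution $x$}\label{alg:round}
\begin{algorithmic}[1]
\State $w_i\gets\sum_j\sqrt{x_{ij}}\,v_{ij}\xi_{ij}$, with independent standard quaternionic Gaussians $\xi_{ij}$
\For{$i=1,\dots,m$}
\State Sample $a_i=\pm v_{ij_i}$ with probability proportional to $\nu_i(a_i)\,f(a_1,\dots,a_i,w_{i+1},\dots,w_m)$
\EndFor
\State \Return $(j_1,\dots,j_m)$
\end{algorithmic}
\end{algorithm}

All values of $f$ in Step 3 are positive almost surely. Indeed, $F\ge1$, and $G$ plus any fixed matrix is almost surely invertible. Signs do not affect $F$, so the output has value $F(a)$, where $a=(a_1,\dots,a_m)$.

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg:round} can be implemented in $\tO(\cT)$ operations, and
\[
\E\log F(a)\ge\log D(x)-(\kappa+\eta)s.
\]
\end{theorem}

We first check that this completes the regularized problem.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
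Round the output $\bar x$ of Algorithm~\ref{alg:outer}, and condition on the event in Theorem~\ref{thm:solve}. By Lemma~\ref{lem:cap} and Theorem~\ref{thm:round}, the nonnegative variable $\log F^*-\log F(a)$ has mean at most $(1+\kappa+41\eta)s$. By Markov's inequality, it is at most $(1+\kappa+42\eta)s$ with probability at least $\eta/(1+\kappa+42\eta)\ge\eta/2$.
\end{proof}

\subsection{The replacement identity}

For any quaternion $q$ and any row $r$,
\[
\E|q+rw_i|^2=|q|^2+\sum_jx_{ij}|rv_{ij}|^2=\E_{u\sim\nu_i}|q+ru|^2.
\]
By \eqref{eq:affine}, $F$ is a sum of such terms as a function of its $i$-th argument. By \eqref{eq:rankone}, the sketched $f$ is one such term when $G+\sum_{l\ne i}u_lg_l$ is invertible. Hence, for any values of the other arguments,
\begin{equation}\label{eq:match}
\E_{w_i}f(\dots,w_i,\dots)=\E_{u\sim\nu_i}f(\dots,u,\dots),
\end{equation}
where the singular case follows by continuity. Applying this to $F$ for each $i$ gives $\E F(w)=D(x)$.

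\begin{lemma}[Replacement identity]\label{lem:replace}
Let $\nu=\prod_i\nu_i$. For almost every choice of $f$, and every $u$ in the support of $\nu$,
\[
\E\big[f(w)\,\one_{a=u}\mid f\big]=\nu(u)f(u).
\]
\end{lemma}

\begin{proof}
Fix $f$ and $u$. Let $f_i=f(u_1,\dots,u_i,w_{i+1},\dots,w_m)$, so that $f_0=f(w)$ and $f_m=f(u)$. Suppose that the algorithm has chosen $u_1,\dots,u_{i-1}$. By \eqref{eq:match}, the normalizing constant in its next step is $z_i=\E_{w_i}f_{i-1}$. Therefore
\[
f(w)\,\Pp[a=u\mid w]=f_0\prod_{i=1}^m\frac{\nu_i(u_i)f_i}{z_i}=\nu(u)f(u)\prod_{i=1}^m\frac{f_{i-1}}{z_i}.
\]
The $i$-th factor in the last product depends only on $w_i,\dots,w_m$, and its expectation over $w_i$ is $1$. Integrating over $w_1,w_2,\dots,w_m$ in this order proves the claim.
\end{proof}

\begin{lemma}\label{lem:noloss}
$\E\log F(a)\ge\E\log F(w)-\eta s$.
\end{lemma}

\begin{proof}
Divide the replacement identity by $F(u)$, sum over $u$, and average over $f$. This gives
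\begin{equation}\label{eq:ratio}
\E\Big[\frac{f(w)}{F(a)}\Big]=\sum_u\nu(u)\frac{\E f(u)}{F(u)}.
\end{equation}
If $f=F$, the right-hand side is $1$, and Jensen's inequality proves the claim with no loss.

In the sketched case, fix a quaternionic matrix $U=[u_1,\dots,u_m]$. Gram--Schmidt orthogonalization gives $[I\ \ U]=PQ$, where $Q$ has orthonormal rows and $P$ is square with $PP^*=I+UU^*$. Let $\widehat G$ be $G$ stacked on the rows $g_i$. Then $G+\sum_iu_ig_i=PQ\widehat G$, and $Q\widehat G$ has the same distribution as $G$. So $f(u)$ is distributed as $F(u)\Sdet G$.

Thus the right-hand side of \eqref{eq:ratio} is $\E\Sdet G$, and $\E\log f(w)=\E\log F(w)+\E\log\Sdet G$. By Jensen's inequality,
\[
\E\log F(a)\ge\E\log F(w)-\big(\log\E\Sdet G-\E\log\Sdet G\big).
\]
Orthogonalizing the columns of $G$ shows that $\Sdet G$ is a product of independent variables $\Gamma_{2l}/2$, for $l=1,\dots,d$. Hence the loss is at most $\sum_{l=1}^d\log\frac{2l}{2l-1}\le1+\log d\le\eta s$.
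\end{proof}

\subsection{The value of the Gaussian columns}

The next lemma applies Barvinok's argument \cite{Bar99} to each term of a Cauchy--Binet expansion. The terms are then combined by the Gibbs inequality, as in \cite{SV26}.

\begin{lemma}\label{lem:gauss}
$\E\log F(w)\ge\log D(x)-\kappa s$.
\end{lemma}

\begin{proof}
For $S\subseteq[m]$, let $w_S$ be $w$ with the columns outside $S$ set to zero. Define
\[
F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(w_{S'}),\qquad\text{so that}\qquad F(w)=\sum_SF_S.
\]
By \eqref{eq:affine}, $F_S$ is a real quadratic form in $w_i$ for each $i\in S$, and this form is invariant under right multiplication of $w_i$ by unit quaternions. It follows that $F(\sqrt\lambda\,w_S)=\sum_{S'\subseteq S}\lambda^{|S'|}F_{S'}$. This polynomial is positive for $\lambda>0$ and is $O(\lambda^d)$ as $\lambda\to\infty$. Hence $F_S\ge0$, and $F_S=0$ unless $|S|\le s$.

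Fix $S$ with $\E F_S>0$. Reveal the vectors $\xi_i=(\xi_{ij})_j$ for $i\in S$ one at a time, and let $Y_l$ be the conditional expectation of $F_S$ after $l$ steps. Given the past, $Y_l$ is a positive semidefinite form in the newly revealed vector, with mean $Y_{l-1}$. Its eigenspaces are closed under right multiplication by quaternions, so their real dimensions are multiples of $4$. Therefore $Y_l/Y_{l-1}$ is a convex combination of variables distributed as $\Gamma_2/2$. By concavity of the logarithm, $\E\log(Y_l/Y_{l-1})\ge-\kappa$. Summing over $l$ gives $\E\log F_S\ge\log\E F_S-\kappa s$.

Finally, the numbers $q_S=\E F_S/D(x)$ sum to $1$. Using concavity once more,
\[
\E\log F(w)\ge\sum_{S:\,q_S>0}q_S\,\E\log\frac{F_S}{q_S}\ge\log D(x)-\kappa s.\qedhere
\]
\end{proof}

\subsection{Fast implementation}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The inequality follows from Lemmas~\ref{lem:noloss} and~\ref{lem:gauss}. It remains to count operations. Step 1 takes $O(N+md)$.

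Suppose that $f=F$, so that $s=\tO(1)$. Let $U$ be the matrix of current columns. We maintain whichever of $I+UU^*$ and $I+U^*U$ has size $s\times s$. Setting it up costs $O(s^2(m+d))$, and evaluating a candidate with $z$ nonzero coordinates costs $O(sz+s^3)$. The total is $\tO(\cT)$.

In the sketched case we use lazy elimination, as in \cite{MS04}. Let $K=G+\sum_lu_lg_l$ for the current columns $u_l$, and let $r_l=g_lK^{-1}$. By \eqref{eq:rankone}, the sampling weights for part $i$ are proportional to
\[
x_{ij}\,|1-r_iw_i\pm r_iv_{ij}|^2.
\]
If each row $r_i$ is available when it is needed, all sampling steps together cost $O(N+md)$.

Process the parts in consecutive blocks of size at most $d$. At the start of a block, bring $K$ up to date, invert it, and compute the rows $r_l$ of the block. This takes $O(d^\omega)$ operations per block, after $O(\cT)$ operations to form the initial $K$.

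Within a block of size $b$, proceed recursively. Let $R_1$ and $R_2$ contain the current rows of its two halves. Process the first half, and let $Y$ be the matrix of the resulting column changes $a_i-w_i$. By the Woodbury identity, the new rows of the second half are
\[
R_2-(R_2Y)(I+R_1Y)^{-1}R_1.
\]
Compute them in $O(db^{\omega-1})$ operations, and then process the second half. Since $\omega>2$, the recursion costs $O(d^\omega)$ per block. Quaternionic matrix operations are carried out on complex matrices of twice the size, so the total is $O(\cT)$.
\end{proof}

\section{Reductions to the regularized problem on a simple partition matroid}\label{sec:reductions}

\subsection{Removing the regularization}

The operation count in Theorem~\ref{thm:reg} does not depend on the lengths of the vectors. We can therefore scale them up until the identity matrix is negligible.

\begin{lemma}\label{lem:unreg}
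For a simple partition matroid, $\tO(\cT)$ operations suffice to find a basis $S$ such that $\Phi(S)\ge e^{-(1+\kappa+44\eta)s}\OPT$ with probability at least $\eta/4$.
\end{lemma}

\begin{proof}
We first compute a crude lower bound on $\OPT$, following \cite{ESV17}. In each part, take a convex combination of the vectors with uniformly random coefficients. Let $\Phi_0$ be the objective evaluated on these $m$ columns. A sum of squared minors is convex in each column, so $\Phi_0\le\OPT$. It is also a polynomial on the product of simplices that is nonzero at an optimal vertex, so $\Phi_0>0$ almost surely.

Let $\Upsilon=(1+\sum_e\|v_e\|^2)^s$ and $\Lambda=1+8^s\Upsilon/(\eta\Phi_0)$. For a basis $S$, let $X=\sum_{e\in S}v_ev_e^T$. We have $\det(I+\Lambda X)=\sum_{l=0}^s\Lambda^l\sym_l(X)$ and $\sym_l(X)\le(\tr X)^l$. Hence
\[
\Phi(S)\le\Lambda^{-s}\det(I+\Lambda X)\le\Phi(S)+\Upsilon/\Lambda\le\Phi(S)+\eta\,8^{-s}\OPT.
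\]
Apply Theorem~\ref{thm:reg} to the vectors $\sqrt\Lambda\,v_e$, and write $\alpha=e^{-(1+\kappa+42\eta)s}\ge8^{-s}$. On success, $\Phi(S)\ge(1-\eta)\alpha\,\OPT\ge e^{-2\eta s}\alpha\,\OPT$.
\end{proof}

\subsection{General capacities}

Let $\zeta=\pi^2/6$, $\beta=20\log(2n/\eta)$ and $\beta'=2(\lceil\log_2n\rceil+1)\beta$. Replace each part of capacity $b$ by $b$ \emph{slots}, each of capacity $1$. For each element $e$ of the part and each of its slots $a$, let $C_{ea}$ be an independent exponential variable of mean $b$. We \emph{keep} the pair $(e,a)$ if $C_{ea}\le\beta'$. For each kept pair, slot $a$ receives the copy $\sqrt{\lambda_{ea}}\,v_e$, where
\[
\lambda_{ea}=1\quad\text{if }m\le d,\qquad\quad
\lambda_{ea}=\frac{\exp(-C_{ea}/\zeta)}{\sum_{a':\,(e,a')\text{ kept}}\exp(-C_{ea'}/\zeta)}\quad\text{if }m>d.
\]
The slots form a simple partition matroid of rank $m$.

Each element has at most $\beta'$ copies in expectation. We generate only the kept pairs, by listing the costs of an element in increasing order. The successive gaps are independent exponentials with means $\frac bb,\frac b{b-1},\dots$, and the slots appear in uniformly random order. We abort if some slot is empty, or if the sparse size of the new instance exceeds $8\beta'N/\eta$. The latter has probability at most $\eta/8$. The construction takes $\tO(N)$ operations.

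\begin{lemma}\label{lem:general}
A solution of positive value for the new instance can be converted in linear time into a basis of the original matroid with at least the same value. With probability at least $\eta/4$, the construction does not abort and the new optimum is at least $\OPT$ if $m\le d$, and at least $(e^{1+\eta}\zeta)^{-d}\OPT$ if $m>d$.
\end{lemma}

\begin{proof}
Let $S$ be the set of elements that have a selected copy. It respects the capacities. If $m\le d$, positive volume forces the selected copies to come from distinct elements, and the two values agree. If $m>d$, then $\sum_a\lambda_{ea}\le1$ for each $e$. So the sum of the outer products of the selected copies is at most $\sum_{e\in S}v_ev_e^T$ in the positive semidefinite order, and any basis containing $S$ will do.

For the second claim, fix an optimal basis $S^*$. In each part, let $\sigma$ be the perfect matching of minimum total cost between the $b$ elements of $S^*$ and the $b$ slots, where all pairs are allowed. With probability at least $1-\eta/8$, every matched pair is kept (Appendix~\ref{app:match}). In that event no slot is empty, and the matched copies form a solution. This settles the case $m\le d$.

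Suppose that $m>d$. For $e\in S^*$, define
\[
\lambda_e'=\frac{\exp(-C_{e\sigma(e)}/\zeta)}{Z_e}\le1,\qquad Z_e=\sum_{a=1}^b\exp(-C_{ea}/\zeta).
\]
If the pair $(e,\sigma(e))$ is kept, then $\lambda_{e\sigma(e)}\ge\lambda'_e$. A minimum-cost perfect matching in $K_{b,b}$ with independent exponential costs of mean $1$ has expected cost $\sum_{l=1}^bl^{-2}\le\zeta$ \cite{LW04,NPS05}. By scaling and symmetry, $\E C_{e\sigma(e)}\le\zeta$ for each $e$. Also, $\E Z_e=b/(1+b/\zeta)\le\zeta$. Jensen's inequality now gives $\E\log(1/\lambda_e')\le1+\log\zeta$.

Let $\mu_e$ be the leverage scores of $S^*$ with $P=0$, and let $Y=\sum_{e\in S^*}\mu_e\log(1/\lambda'_e)\ge0$. Then $\E Y\le(1+\log\zeta)d$. By Markov's inequality, $Y\le(1+\log\zeta+\eta)d$ with probability at least $\eta/2$. By \eqref{eq:tangent}, the matched copies have value at least $e^{-Y}\OPT$ whenever they are all kept. Subtracting the two failure probabilities of $\eta/8$ completes the proof.
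\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:main2}]
One trial applies Lemma~\ref{lem:unreg}, preceded by Lemma~\ref{lem:general} if the matroid is not simple. A trial that aborts or meets a division by zero is discarded. Each trial costs $\tO(\cT)$ and succeeds with probability at least $\eta^2/16$. Run $O(\eta^{-2}\log(2nd))$ independent trials and return the basis with the largest value of $\Phi$.

With high probability, the approximation factor is at most $(\rho e^{45\eta})^s$. Here $\rho=e^{1+\kappa}=2e^\gamma$ if the matroid is simple or $m\le d$, and $\rho=2e^\gamma\cdot e\zeta=\frac{\pi^2}3e^{1+\gamma}$ otherwise. Taking $\eta$ to be a small enough constant multiple of $\epsilon$ gives $\rho e^{45\eta}\le\rho+\epsilon$.
\end{proof}

\appendix

\section{The capacity inequality}\label{app:cap}

A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We use three standard facts (see \cite[Section 3]{MSS15}, changing the signs of the variables where needed). The polynomial $\det M(t)$ is stable. The operator $1+\partial_{t_i}$ preserves stability. Setting a variable to a real number preserves stability, unless the result is identically zero.

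\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Let $p_m=\det M(t)$ and $p_{i-1}=(1+\partial_{t_i})p_i|_{t_i=0}$. Each $p_i$ is stable, has nonnegative coefficients, and has constant term at least $1$. By \eqref{eq:mss}, $p_0=D(x)$.

Fix $t_1,\dots,t_{i-1}>0$, and let $q(z)=p_i(t_1,\dots,t_{i-1},z)$. All roots of $q$ are real and negative. Hence $q(z)\le q(0)e^{\lambda z}$ for $z>0$, where $\lambda=q'(0)/q(0)$. At $z=1/(1+\lambda)$, this gives
\[
q(z)e^{h(z)}\le q(0)\,\frac{e^{(1+\lambda)z-1}}z=q(0)+q'(0)=p_{i-1}(t_1,\dots,t_{i-1}).
\]
Therefore $\inf_{t>0}p_i(t)\prod_{l\le i}e^{h(t_l)}$ is nonincreasing in $i$. It equals $D(x)$ at $i=0$ and $e^{L(x)}$ at $i=m$.
\end{proof}

\section{Optimal assignments use only cheap pairs}\label{app:match}

We show that with probability at least $1-\eta/8$, all pairs matched by $\sigma$ in Lemma~\ref{lem:general} have cost at most $\beta'$. This is a standard argument with short alternating cycles; see \cite{FS07}.

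In a part of capacity $b$, join an element of $S^*$ to a slot if their cost is at most $\beta$. Call a nonempty set $U$ on either side \emph{bad} if its neighborhood has size less than $2|U|$ and at most $b/2$. For $|U|=j$, there are at most $b^j(b+1)^{2j}\le(2n)^{3j}$ choices of $U$ and its neighborhood. Each choice requires at least $jb/2$ specified pairs to be non-edges, which has probability at most $e^{-\beta j/2}$. Summing over both sides and all parts, a bad set exists with probability at most
\[
2n\sum_{j\ge1}\big((2n)^3e^{-\beta/2}\big)^j\le\eta/8.
\]

Suppose that there is no bad set. Within a part, draw an arc $e\to e'$ between elements of $S^*$ whenever $C_{e\sigma(e')}\le\beta$. Fix $e$. By induction on $j$, the walks of length exactly $j$ starting at $e$ have either at least $2^j$ or more than $b/2$ distinct endpoints. The same holds for the starting points of walks ending at $e$. For $j=\lceil\log_2n\rceil+1$, both sets have more than $b/2$ elements, so they intersect.

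Hence $e$ lies on a directed cycle, possibly a loop, with at most $2j$ arcs. Moving each element of this cycle to the slot of its successor gives a perfect matching. The new pairs cost at most $2j\beta=\beta'$ in total, and the pairs they replace cost at least $C_{e\sigma(e)}$. Since $\sigma$ has minimum cost, $C_{e\sigma(e)}\le\beta'$.

\end{document}
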